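# The Optimal Q-Table Size for Learning the Gittins Index by Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Q-learning algorithms for the Gittins index keep one copy of the value function for every reference state. For an arm with $N$ states, the QGI algorithm of Dhankhar, Mishra and Bodas reduced the table from $2N^2$ entries to $N^2+N$. In this work we determine how much further it can shrink. We consider stochastic approximation schemes that average a function of single transitions and must be accurate at each of their rest points. Rewards are random in $[0,1]$, and states are sampled from a fixed distribution. For exact learning, the smallest such scheme has exactly $N(N+1)/2$ entries. For error $0<\varepsilon<1/2$ and discount factor $\gamma\ge1/2$, the smallest size is, up to absolute constants,

$$N\cdot\min\left\{N,\ \frac1\varepsilon,\ \sqrt{\frac1\varepsilon\ln\frac1{1-\gamma}}\right\}.$$

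Both sizes are attained by tabular algorithms that converge almost surely on a single timescale. Even a scheme that only ranks the states needs about $N^2/8$ entries or more.

**Index Terms**—Multi-armed bandits, Gittins index, stochastic approximation, lower bounds

## I. Introduction

A Markovian multi-armed bandit consists of several Markov chains, or arms. At each step the decision maker advances one of them and earns its reward. Gittins and Jones [1] showed that a priority rule maximizes the discounted reward: every state has a number, its Gittins index, and one should advance an arm whose current state has the largest index. The same rule solves several job scheduling problems [2].

When the transition probabilities are unknown, the indices must be learnt. Duff [3] did so by applying Q-learning to the restart-in-state formulation [4]. Avrachenkov and Borkar [5] and Robledo et al. [6] gave two-timescale algorithms for the Whittle index, which extends the Gittins index to restless arms. These algorithms keep a separate Q-table for each reference state, and so store at least $2N^2$ entries. Avrachenkov, Borkar and Shah [9] avoid reference states, but they learn a different index.

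Dhankhar, Mishra and Bodas [7] observed that in Whittle's retirement formulation [8] the passive action needs no entries. Their algorithm QGI stores $N^2+N$ numbers, and their algorithm DGN replaces most of this table by a neural network. However, the mean rewards and the transition matrix together have only $N^2$ free parameters. It is therefore natural to ask whether the table can be made substantially smaller than the model. We know of no earlier lower bound for this question.

A related line of work, on property elicitation, asks how many estimating equations are needed to identify a statistic [10], [11]. We borrow its principle that a solution of $d$ such equations is shared by an affine family of distributions of codimension at most $d$ [10]–[13]. Our lower bounds measure how much the Gittins indices must vary on such a family.

The main contributions are listed below. The lower bounds apply to the class of schemes defined in Section II, which contains QGI.

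- We prove that exact learning needs $N(N+1)/2$ entries (Theorem 1).
- We give an algorithm, TQGI, that attains this number (Theorem 3). Thus the table of QGI can be halved once more, and no further.
- For $\gamma\ge1/2$ and $0<\varepsilon<1/2$, we find the optimal size for error $\varepsilon$ up to absolute constants, jointly in $N$, $\varepsilon$ and $\gamma$ (Corollary 1). The upper bound uses a second algorithm, AQGI, which learns a separate grid of retirement rewards for each state.
- We show that learning only the priority order needs at least $\lfloor (N-3)^2/8\rfloor$ entries when $N\ge6$ (Theorem 2).

Section II gives preliminaries and Section III states the lower bounds. Sections IV and V present the two algorithms. The proofs of the theorems are in the appendix.

## II. Preliminaries on the Gittins index

Indices are defined arm by arm, so we consider one arm with state space $\mathcal S=\{1,\dots,N\}$. Pulling it in state $s$ produces a random pair $(R,s')\in[0,1]\times\mathcal S$ whose law depends only on $s$. Let $r(s)$ be the mean reward and $P$ the transition matrix. For $\gamma\in(0,1)$, write $H=1/(1-\gamma)$ and $\Lambda=\ln H$.

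**The retirement formulation:** Let $Q_M(s,1)$ be the value of pulling once in state $s$ and then acting optimally, when one may retire with reward $M$. For $M=H\lambda$, the advantage $A(s,\lambda)=Q_M(s,1)-M$ is the unique solution of

$$A(s,\lambda)=r(s)-\lambda+\gamma\sum_yP(s,y)A(y,\lambda)^+. \tag{1}$$

Equivalently, $A(s,\lambda)$ is the supremum of $E_s\sum_{t<\tau}\gamma^t(r(s_t)-\lambda)$ over stopping times $\tau\ge1$. Hence $A(s,\cdot)$ is convex on $\mathbb R$, with slopes in $[-H,-1]$. Its unique zero is the Gittins index $G(s)\in[0,1]$ [8].

**Stochastic approximation schemes:** A *scheme of size $d$* consists of an arbitrary set $\Theta$ of configurations, an increment function $h(\theta;s,R,s')\in\mathbb R^d$, and a readout $\psi:\Theta\to\mathbb R^N$. We require only that $h(\theta;\cdot)$ be bounded and measurable.

Typically $\theta$ is a table of $d$ numbers, and each transition adds $h$ to it, with step sizes that may differ between entries. Clipping or other bookkeeping may follow. Fix a positive distribution $\nu$ on $\mathcal S$. The mean increment on a given arm is

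$$\bar h(\theta)=\sum_s\nu(s)\,E\big[h(\theta;s,R,s')\mid s\big]. \tag{2}$$

We call $\theta$ a *rest point* for the arm if $\bar h(\theta)=0$. The scheme is *$\varepsilon$-accurate* if every arm has a rest point and $\|\psi(\theta)-G\|_\infty\le\varepsilon$ at each of its rest points. It is *exact* if it is $0$-accurate. Let $d^*(N,\gamma,\varepsilon)$ be the smallest size of an $\varepsilon$-accurate scheme.

Exactness is necessary for the mean o.d.e. to converge to the right answer from every initial condition. Such convergence is the basis of the usual proofs for these algorithms [7], [17]. By (1), QGI is an exact scheme of size $N^2+N$.

**Sampling assumption:** For our convergence results, the states $s_n$ may be chosen adaptively, for example along a trajectory. Given the past and $s_n$, the pair $(R_n,s_n')$ follows the law of the arm. Every state must be visited infinitely often, almost surely. The step size $\alpha_n$ equals $\alpha(k)$ at the $k$th visit to the current state, where $\alpha(k)\in(0,1]$, $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$.

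## III. Lower bounds on the table size

For fixed $\theta$, equation (2) is affine in the law of the arm. A rest point is therefore shared by all arms that satisfy $d$ affine equations, and its readout must serve all of them.

**Exact learning:** Call an arm *regular* if its rewards lie in $\{0,1\}$, every outcome $(R,s')$ has positive probability in every state, and its indices are distinct. An example is given by uniform transitions and independent Bernoulli rewards with distinct means in $(0,1)$. The following theorem, proved in Appendix A, finds an obstruction at every regular arm.

**Theorem 1.** *Let $\gamma\in(0,1)$. Take a scheme of size $d<N(N+1)/2$, a configuration $\theta$ and a regular arm. There are arms arbitrarily close to this arm that have the same mean increment at $\theta$ but different Gittins indices. Consequently $d^*(N,\gamma,0)\ge N(N+1)/2$.*

**Approximate learning:** Theorem 1 does not say how large the error is. To quantify it, put

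$$F=\min\left\{N,\ 1/\varepsilon,\ \sqrt{\Lambda/\varepsilon}\right\}. \tag{3}$$

The next theorem is proved in Appendix B.

**Theorem 2.** *(a) If $\gamma\in[1/2,1)$ and $0<\varepsilon<1/2$, then $d^*(N,\gamma,\varepsilon)\ge10^{-5}NF$.*

*(b) Let $\gamma\in(0,1)$ and $N\ge6$. Suppose that every arm has a rest point, and that the readout at every rest point correctly orders all pairs of states with different indices. Then the scheme has size at least $\lfloor(N-3)^2/8\rfloor$.*

### A. Elementary example

Let state $x$ pay $0$ and move to $y$ with probability $p$. Let $y$ pay $1$ and move with probability $q$ to an absorbing state that pays $1$. All remaining probability goes to an absorbing state that pays $0$. The only unknown index is $G(x)$, and (1) gives

$$\frac{G(x)}{1-G(x)}=\gamma p\,(1+\gamma Hq).$$

One affine equation leaves at least a line of pairs $(p,q)$, while the level sets of $G(x)$ in the open square are arcs of hyperbolas. So this single index needs two equations. The proof of Theorem 2 packs up to order $N^2$ such products into $N$ states.

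### B. Scope of the bounds

The proofs produce arms with equal mean increments. They therefore also apply if rest points are defined through a projection of $\bar h$.

In Theorem 1, suppose that $\Theta=\mathbb R^d$, that $h$ is continuously differentiable in $\theta$, and that $\theta$ is a linearly stable rest point with the correct readout. The Jacobian of $\bar h$ is continuous in the arm. Hence, on the nearby arms, $\theta$ is an *attracting* rest point with the wrong readout.

The bounds also apply to neural networks trained by averaging gradients over single transitions. For DGN, the size is the number of trained weights plus $N$.

Appendix C treats two variations. With known deterministic rewards, exact learning needs at least $N(N-1)/2$ entries. If arms are irreducible and $\nu$ is the arm's own stationary distribution, then Theorem 1 loses at most $N-1$ entries and Theorem 2 is unchanged.

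These are not lower bounds on the memory of arbitrary algorithms. One can treat the reference states in turn, over growing epochs, and keep overwriting a single column. This stores $O(N)$ numbers, but the table does not come to rest, and each transition serves only one reference state. Multi-step returns are also outside our class. Finally, restricted families of arms can be easier. A job in the scheduling problem of [7], for instance, is described by $N$ hazard rates.

## IV. TQGI: Triangular Q-learning for Gittins index

QGI stores a retirement reward $M(x)$ and a column $Q^x(\cdot,1)$ for every reference state $x$. After a transition $(s,R,s')$, it moves $Q^x(s,1)$ towards

$$R+\gamma\max\{Q^x(s',1),M(x)\}. \tag{4}$$

At the solution, $Q^x(y,1)$ affects this maximum only when $G(y)>G(x)$. Of the two entries $Q^x(y,1)$ and $Q^y(x,1)$, at most one is therefore needed. The difficulty is that we do not know which one until the indices have been learnt.

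**The TQGI algorithm:** We give the two entries a single cell $Q(x,y)=Q(y,x)$. As in restart-in-state [3], [4], the diagonal serves as the retirement reward, so that $M(x)=Q(x,x)$. A cell is updated from whichever of its two states currently has the larger $M$.

The correct value of the cell lies between $HG(x)$ and $HG(y)$, and we enforce the corresponding property during learning. Call a symmetric table *admissible* if its entries lie in $[0,H]$ and each $Q(x,y)$ lies between $M(x)$ and $M(y)$.

---

**Algorithm 1** TQGI

1. Initialize an admissible table, for example $Q=0$.
2. For each observed transition $(s,R,s')$, with step size $\alpha$:
   - For $x=s$ and for all $x$ with $M(x)<M(s)$, simultaneously set
   $$Q(x,s)\leftarrow(1-\alpha)Q(x,s)+\alpha\big(R+\gamma\max\{Q(x,s'),M(x)\}\big). \tag{5}$$
   - For all $x\ne s$, clip $Q(x,s)$ to the interval between $M(x)$ and the new $M(s)$.
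3. Report $(1-\gamma)M(x)$ as the index of $x$.

---

The clipping makes the sharing safe. Whenever two states are ranked wrongly, the error in their cell is at most the largest error on the diagonal.

A step takes $O(N)$ time, as in QGI, and only one learning rate is needed. For the example in [7] of ten heterogeneous arms with 100 states each, the number of entries falls from 101,000 to 50,500. The following theorem is proved in Appendix D.

**Theorem 3.** *Let $\gamma\in(0,1)$. Under the sampling assumption, TQGI satisfies $(1-\gamma)M_n\to G$ almost surely, on every arm and from every admissible table. It is an exact scheme of size $N(N+1)/2$. Hence*

$$d^*(N,\gamma,0)=N(N+1)/2.$$

## V. AQGI: Adaptive-grid Q-learning for Gittins index

For approximate learning, we replace reference states by values of $\lambda$. For each state $s$ we store an estimate $B(s,\lambda)$ of $A(s,\lambda)$ at finitely many *knots* in $[0,1]$. We interpolate linearly between knots, and extend $B(s,\cdot)$ to $\lambda<0$ with slope $-H$. After a transition $(s,R,s')$, all knots $\lambda$ of $s$ are updated simultaneously by

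$$B(s,\lambda)\leftarrow(1-\alpha)B(s,\lambda)+\alpha\big(R-\lambda+\gamma B(s',\lambda)^+\big). \tag{6}$$

The reported index is the smallest $\lambda\in[0,1]$ with $B(s,\lambda)\le0$, or $1$ if there is none.

With a common uniform grid, this is the calibration method [2], which uses about $1/\varepsilon$ knots per state. It is known that interpolation preserves the Bellman contraction [15], and that a convex Lipschitz function can be approximated with $O(\varepsilon^{-1/2})$ well-placed knots [16]. Combining these two facts directly loses a power of $H$, because the contraction bound charges an interpolation error at every transition. We avoid this loss with nested grids, on which errors accumulate over grid levels and not over time.

**The adaptive grid:** Fix an integer $m\ge1$. For $j\ge0$ put

$$\delta_j=2^{-j}/m,\qquad k_j=(j+1)^2,\qquad \eta_j=k_j^2\Lambda/m.$$

Let $\Gamma_j$ be the set of multiples of $\delta_j$ in $[0,1]$. A *cell of level $j$* is an interval $[a,a+\delta_j]$ with endpoints in $\Gamma_j$.

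For each state, all cells of level $0$ are *present*. A present cell may be *split*, in which case its two halves are present. A present cell that is not split is a *leaf*. The knots of the state are the endpoints of its leaves.

To decide whether to split $I=[a,a+\delta_j]$, we compare the slope on $I$ with the mean slope over the $k_j$ intervals to its left:

$$w=\frac{B(s,a)-B(s,a+\delta_j)}{\delta_j},\quad \bar w=\frac{B(s,a-k_j\delta_j)-B(s,a)}{k_j\delta_j},\quad \kappa(s,I)=\ln\frac{\max\{\bar w,1\}}{\max\{w,1\}}. \tag{7}$$

---

**Algorithm 2** AQGI

1. Start with no split cells and $B(s,\lambda)=H(1-\lambda)$.
2. For each observed transition $(s,R,s')$, apply (6). Then, for the levels $j$ with $k_j\le m$, in increasing order:
   - Merge every split level-$j$ cell of $s$ with $\kappa<\eta_j$, deleting the knots in its interior.
   - Split the level-$j$ leaves of $s$ with $\kappa>2\eta_j$, from left to right, as long as the number of split level-$j$ cells of $s$ stays at most $m/k_j$. A new knot receives its interpolated value.

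---

A state has at most $m+1+\sum_jm/k_j<3m+1$ knots, so the table has at most $3Nm$ entries. The grid itself takes one bit per present cell. The following theorem is proved in Appendix E.

**Theorem 4.** *Let $\gamma\in(0,1)$. Under the sampling assumption, almost surely the knots of AQGI eventually stop changing, and each reported index converges to a limit in*

$$\big[G(s),\ G(s)+2500\Lambda/m^2\big].$$

*AQGI is a $(2500\Lambda/m^2)$-accurate scheme of size $3Nm$.*

**Corollary 1.** *For all $N\ge1$, $\gamma\in[1/2,1)$ and $0<\varepsilon<1/2$, with $F$ as in (3),*

$$10^{-5}NF\le d^*(N,\gamma,\varepsilon)\le153\,NF.$$

*Proof.* The lower bound is Theorem 2(a). For the upper bound, we match each term of $F$.

TQGI has size at most $N^2$. AQGI with $m=\lceil50\sqrt{\Lambda/\varepsilon}\rceil$ has size at most $153N\sqrt{\Lambda/\varepsilon}$, since $\Lambda/\varepsilon>1$.

Finally, run (6) without splitting, with $m=\lceil1/\varepsilon\rceil$. By (1), its unique rest point agrees with $A$ on $\Gamma_0$. The reported and true indices therefore lie in a common cell. The size is $N(m+1)\le2N/\varepsilon$. ∎

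## VI. Conclusion

We have determined the table size that one-step stochastic approximation needs in order to be accurate for the Gittins index at all of its rest points. For exact learning, the table of QGI is precisely twice the optimum. For approximate learning with $\gamma\ge1/2$, the size per state is of order $\min\{N,1/\varepsilon,\sqrt{\ln H/\varepsilon}\}$.

Several questions remain. The constants in Corollary 1 are large, and we have not tried to optimize them. Our convergence results are asymptotic, so it would be useful to know the sample complexity of TQGI and AQGI. It would also be interesting to close the gap of $N-1$ entries that remains for exact learning under stationary sampling.

## Appendix

### A. Proof of Theorem 1

We use second-order terms to bound the dimension of an affine space inside a level set. This device is classical, and a related Hessian argument appears in [14].

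Label the states so that $G(1)>\dots>G(N)$, and write $[k]=\{1,\dots,k\}$. The pairs $(\rho,\Delta)\in\mathbb R^N\times\mathbb R^{N\times N}$ with $\Delta\mathbf 1=0$ form a space of dimension $N^2$. Given such a pair and a small $t>0$, add

$$t\big(\Delta(s,y)/2+(2R-1)\rho(s)/N\big)$$

to the probability of the outcome $(R,y)$ in state $s$. This gives an arm with mean rewards $r+t\rho$ and transition matrix $P_t=P+t\Delta$. The change in $\bar h(\theta)$ is $t$ times a linear function of $(\rho,\Delta)$. The kernel $L$ of this function has dimension at least $N^2-d$.

Suppose that the conclusion fails. Then every element of $L$ leaves all indices unchanged for all small $t>0$. We show that this forces

$$\dim L\le N(N-1)/2, \tag{8}$$

which contradicts $d<N(N+1)/2$.

**Two identities.** Let $U_k=A(\cdot,G(k))^+$. This vector is positive exactly on $[k-1]$. By (1), the vector $r-G(k)\mathbf 1+\gamma PU_k-U_k$ vanishes on $[k]$.

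Take $(\rho,\Delta)\in L$. Since the indices are unchanged, the same statements hold for the perturbed arm and its vector $U_k^t$. Put $e_k=\rho+\gamma\Delta U_k$ and $u=U_k^t-U_k$. Then $u$ is supported on $[k-1]$, and subtraction gives

$$t\,e_k=(I-\gamma P_t)u\quad\text{on }[k]. \tag{9}$$

Let $J_{k,t}$ be the inverse of the leading $(k-1)\times(k-1)$ block of $I-\gamma P_t$, which exists because $\gamma<1$. The first $k-1$ equations of (9) give $u|_{[k-1]}=tJ_{k,t}\,e_k|_{[k-1]}$.

Let $\mu_k$ be the row vector supported on $[k]$ such that $\mu_k(k)=1$ and $\mu_k(I-\gamma P)$ vanishes on $[k-1]$. It exists because the leading block is invertible. Define

$$a_k=(\mu_k\Delta)|_{[k-1]},\qquad b_k=J_{k,0}\,e_k|_{[k-1]}.$$

Both are vectors in $\mathbb R^{k-1}$ that depend linearly on $(\rho,\Delta)$. Multiplying (9) by $\mu_k$ gives

$$\mu_ke_k=-t\gamma\,\big\langle a_k,\ J_{k,t}\,e_k|_{[k-1]}\big\rangle.$$

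Letting $t\to0$ shows that the left side is zero. The inner product then vanishes for all small $t$, and so also in the limit. Thus, on $L$,

$$\mu_ke_k=0\quad\text{and}\quad\langle a_k,b_k\rangle=0\qquad(1\le k\le N). \tag{10}$$

**Counting dimensions.** The conditions $a_k=b_k$ for all $k$ are $N(N-1)/2$ linear equations. If (8) fails, some nonzero element of $L$ satisfies them. By (10), this element has $a_k=b_k=0$ for all $k$.

Since $b_k=0$, the vector $e_k$ vanishes on $[k-1]$. Then $e_k(k)=\mu_ke_k=0$ as well. Hence $\mu_ie_k=0$ for $i\le k$. For $i>k$,

$$\mu_ie_k=\mu_ie_i+\gamma\mu_i\Delta(U_k-U_i)=0,$$

because $U_k-U_i$ is supported on $[i-1]$ and $a_i=0$.

The vectors $\mu_i$ form a triangular basis, so every $e_k$ is zero. As $U_1=0$, we obtain $\rho=e_1=0$, and then $\Delta U_k=0$ for all $k$. The vectors $U_2,\dots,U_N,\mathbf 1$ also form a triangular basis, so $\Delta=0$. This contradiction proves (8).

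For the last assertion, take $\theta$ to be a rest point of a regular arm. Its readout cannot be correct for both arms. ∎

### B. Proof of Theorem 2

Let a family of arms depend affinely on $v\in[-1,1]^D$, and let $\theta$ be a rest point for $v=0$. The arms that share this rest point form the intersection of the cube with a linear subspace of codimension at most $d$. Taking a vertex of this polytope gives the following fact.

$(*)$ *Some $v$ has at least $D-d$ coordinates equal to $\pm1$, and $\theta$ is a rest point for both $v$ and $-v$.*

**A linear bound.** Take $N$ absorbing states with Bernoulli rewards of mean $(1+v_s)/2$. If $d<N$, then $(*)$ gives two arms with a common rest point, in which some state has index $0$ and $1$ respectively. Hence $d\ge N$ whenever $\varepsilon<1/2$.

**The hard arms.** Let $m,\ell\ge1$ satisfy $N=2m+\ell+3$. Put

$$\delta=\frac1{2m+2},\qquad\lambda_j=\frac12+j\delta,\qquad\beta=\min\{1,\Lambda/m\},\qquad\omega_j=e^{-\beta j}.$$

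Note that $H\omega_i\ge1$ for $i\le m$. Rewards are deterministic, and the states are:

- an absorbing state $o$ with reward $0$;
- absorbing states $z_0,\dots,z_{m+1}$, where $z_j$ has reward, and hence index, $\lambda_j$;
- states $y_1,\dots,y_\ell$ with reward $1$;
- states $x_1,\dots,x_m$, whose rewards are fixed below.

For $v\in[-1,1]^{m\times\ell}$, let $u_{jb}=\omega_jv_{jb}$ when $1\le j\le m$, and $u_{jb}=0$ for all other integers $j$. Set

$$P(x_i,y_b)=\frac{1+v_{ib}}{2\ell H\omega_i},\qquad P(y_b,z_j)=\frac\beta{24}\big(6\omega_j+u_{j-1,b}-2u_{jb}+u_{j+1,b}\big),$$

and send the remaining probability to $o$.

The second difference of $u$ has absolute value at most $(e+3)\omega_j<6\omega_j$. Thus $0\le P(y_b,z_j)\le\beta\omega_j/2$. Since $1-e^{-\beta}\ge\beta/2$, we have

$$\sum_{j\ge i}P(y_b,z_j)\le\omega_i\quad(i\ge0),\qquad\sum_bP(x_i,y_b)\le\frac1{H\omega_i}\le1. \tag{11}$$

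So these are valid arms, and they depend affinely on $v$.

**Their indices.** For $\lambda\in[0,1]$, equation (1) gives

$$A(y_b,\lambda)=1-\lambda+\gamma H\sum_jP(y_b,z_j)(\lambda_j-\lambda)^+\ge0.$$

Fix $1\le i\le m$. This function vanishes at $\lambda=1$, and by (11) its absolute slope on $[\lambda_i,1]$ is at most $1+H\omega_i\le2H\omega_i$. Its value $c_i$ at $\lambda=\lambda_i$ and $v=0$ is therefore at most $H\omega_i$. We choose

$$r(x_i)=\lambda_i-\frac{\gamma c_i}{2H\omega_i}\in[\delta,1].$$

Summation by parts gives $\sum_j(u_{j-1,b}-2u_{jb}+u_{j+1,b})(\lambda_j-\lambda_i)^+=\delta u_{ib}$. Hence

$$A(y_b,\lambda_i)=c_i+\gamma H\beta\delta\,\omega_iv_{ib}/24.$$

Substituting in (1), we obtain

$$A(x_i,\lambda_i)=f_i(v)+\frac{\gamma^2\beta\delta}{48\,\ell}\sum_bv_{ib}^2, \tag{12}$$

where $f_i$ is linear. In particular, $G(x_i)=\lambda_i$ when $v=0$. By (11), the absolute slope of $A(x_i,\cdot)$ on $[\lambda_i,1]$ is at most $1+2H\omega_i/(H\omega_i)=3$.

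**Part (a).** Suppose that $d\le m\ell/2$. The point $v$ given by $(*)$ has a row $i$ with $\sum_bv_{ib}^2\ge\ell/2$. Replacing $v$ by $-v$ if necessary, we may assume that $f_i(v)\ge0$. On this arm, (12) and the slope bound give

$$G(x_i)-\lambda_i\ge\frac{\gamma^2\beta\delta}{288}\ge\frac{\beta}{4608\,m}.$$

This arm shares a rest point with the arm $v=0$, so the left side is at most $2\varepsilon$. We conclude that $d>m\ell/2$ whenever $\varepsilon\le10^{-4}\min\{1/m,\Lambda/m^2\}$.

If $F\ge10^4$, this condition holds for $m=\lfloor10^{-4}F\rfloor$. Here $m\ge10^{-4}F/2$ and $\ell\ge N/2$, so $d\ge10^{-5}NF$. If $F<10^4$, the linear bound $d\ge N$ suffices.

**Part (b).** Lower each $r(x_i)$ by $\sigma=\gamma^2\beta\delta/(96\ell)<\delta$, which subtracts $\sigma$ from (12). At $v=0$ we now have $G(x_i)<G(z_i)$ for every $i$.

If $d<m\ell$, then $(*)$ gives an arm with the same rest point and with $A(x_i,\lambda_i)\ge\sigma$ for some $i$. On that arm $G(x_i)>G(z_i)$, so one of the two arms is ranked wrongly. Hence $d\ge m(N-3-2m)$. An integer $m$ nearest to $(N-3)/4$ gives $\lfloor(N-3)^2/8\rfloor$. ∎

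### C. Known rewards and stationary sampling

**Known rewards.** Fix distinct deterministic rewards and uniform transitions, and perturb only $P$. The proof of (8) applies with $\rho=0$. Now $\dim L\ge N(N-1)-d$, so $d\ge N(N-1)/2$.

**Stationary sampling.** In Appendix A, add the equations $\nu\Delta=0$ to the definition of $L$. They keep $\nu$ stationary, and at most $N-1$ of them are independent. Hence $d\ge N(N+1)/2-(N-1)$.

In Appendix B, fix a small $\zeta>0$. For the linear bound, let every state jump to a uniformly random state with probability $\zeta$.

For the hard arms, let each state other than $o$ jump to $o$ with probability $\zeta$, and otherwise move as before. Assign weight $1$ to each $x_i$, weight $N$ to each $y_b$, and weight $N^2/\zeta$ to each $z_j$. Each of these weights strictly exceeds the weighted inflow to that state from $\mathcal S\setminus\{o\}$. Give $o$ a weight equal to $1/\zeta$ times the sum of the others, and choose its transition probabilities to supply the deficits exactly. It then leaves $o$ with probability at most $\zeta$.

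The resulting arms are irreducible and affine in $v$. The normalized weights are stationary for every $v$, so $(*)$ still holds. Each row has changed by at most $\zeta$ in total variation. By (1), each index has therefore changed by at most $\zeta H^2$. The index comparisons in Appendix B have a positive margin that does not depend on $v$, so they persist for small $\zeta$. ∎

### D. Proof of Theorem 3

Both convergence proofs use the following pathwise lemma.

**Lemma 1.** *Under the sampling assumption, fix a state $y$ and put $a_n=\alpha_n\mathbf 1\{s_n=y\}$. Let $\xi_n$ be bounded martingale differences, with mean zero given the past and $s_n$. Almost surely, for every real $c$, every real sequence satisfying*

$$e_{n+1}\le\max\{c+o(1),\ (1-a_n)e_n+a_n(c+\xi_n)\}$$

*for all large $n$ has $\limsup e_n\le c$.*

*Proof.* Let $Z_0=0$ and $Z_{n+1}=(1-a_n)Z_n+a_n\xi_n$. For adapted $a_n\in[0,1]$ with $\sum a_n=\infty$ and $\sum a_n^2$ bounded by a constant, $Z_n\to0$ almost surely [18, Lemma 1].

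On this event, $u_n=e_n-Z_n-c$ satisfies $u_{n+1}\le\max\{\eta,(1-a_n)u_n\}$ eventually, for each $\eta>0$. Since $\sum a_n=\infty$, it follows that $\limsup u_n\le\eta$. ∎

**The limiting table.** Let $M^*=HG$. When $G(x)\le G(y)$, define

$$Q^*(x,y)=Q^*(y,x)=M^*(x)+A(y,G(x)).$$

The slope bounds on $A$ give $M^*(x)\le Q^*(x,y)\le M^*(y)$, so $Q^*$ is admissible. It also follows that, for all $x$ and $z$,

$$\max\{Q^*(x,z),M^*(x)\}=M^*(x)+A(z,G(x))^+.$$

Write $TQ(x,y)=r(y)+\gamma\sum_zP(y,z)\max\{Q(x,z),M(x)\}$. When $G(x)\le G(y)$, equation (1) gives $TQ^*(x,y)=Q^*(x,y)$, and hence

$$|TQ(x,y)-Q^*(x,y)|\le\gamma\|Q-Q^*\|_\infty. \tag{13}$$

**Convergence.** The iterates remain admissible. Each entry moves by at most $2H\alpha_n=o(1)$ per step. When $s_n=y$, the target in (5) is $TQ_n(x,y)$ plus a bounded martingale difference. We work on the event where Lemma 1 holds for all these noise sequences and their negatives.

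Let $D=\limsup\|Q_n-Q^*\|_\infty$. Diagonal entries are never clipped, so (13) and Lemma 1 give $\limsup\|M_n-M^*\|_\infty\le\gamma D$.

Fix $c>\gamma D$ and $x\ne y$ with $G(x)\le G(y)$. Put $q^*=Q^*(x,y)$ and $e_n=Q_n(x,y)-q^*$. For all large $n$,

$$M_n(x)\le q^*+c,\qquad M_n(y)\ge q^*-c. \tag{14}$$

If $|e_n|\le c$, then $|e_{n+1}|\le c+o(1)$. If $|e_n|>c$, then admissibility and (14) force $M_n(x)<M_n(y)$. In that case the entry is averaged exactly when $s_n=y$, with a mean target within $c$ of $q^*$ by (13). By (14), clipping cannot raise the entry above $q^*+c$ or lower it below $q^*-c$.

Lemma 1 therefore applies to both $e_n$ and $-e_n$. We obtain $D\le c$ for every $c>\gamma D$, and so $D=0$.

**Rest points.** Let $\Theta$ be the set of admissible tables, and let $h$ list the increments in (5) without the factor $\alpha$. A table is a rest point exactly when $Q(x,y)=TQ(x,y)$ for $x=y$ and for $M(x)<M(y)$. The table $Q^*$ has this property.

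For any rest point, let $D=\|Q-Q^*\|_\infty$. By (13), the diagonal errors are at most $\gamma D$. Take a pair with $G(x)\le G(y)$. If $M(x)<M(y)$, its error is at most $\gamma D$ by (13). Otherwise the same bound follows from admissibility and (14) with $c=\gamma D$. Hence $D=0$. ∎

### E. Proof of Theorem 4

We repeatedly use one property of the grid. If $\lambda\in\Gamma_j$ is not a knot of $s$, then it lies in a leaf of level less than $j$. Hence the values of $B(s,\cdot)$ on $\Gamma_j$, and the statistics $\kappa$ of level $j$, depend only on the entries at knots in $\Gamma_j$.

**Step 1: fixed knots.** Fix finite knot sets containing $0$ and $1$. Consider the equations

$$B(s,\lambda)=r(s)-\lambda+\gamma\sum_yP(s,y)B(y,\lambda)^+\quad\text{for all knots $\lambda$ of $s$}. \tag{15}$$

Evaluating the right side and then interpolating is a $\gamma$-contraction in the supremum norm on $\mathcal S\times[0,1]$. So (15) has a unique solution.

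This contraction preserves the closed, nonempty class of functions that are convex in $\lambda$, have slopes in $[-H,-1]$, and are at least $A$. Indeed, positive parts of such functions are convex with slopes in $[-H,0]$, and $1+\gamma H=H$. The right side of (15) is at least $A$ by (1). Finally, the interpolant of a convex function is convex, obeys the same slope bounds, and lies above it.

The solution $B$ therefore belongs to this class. The three properties persist under the extension to $\lambda<0$.

For this solution, the quantity $w(I)$ in (7) lies in $[1,H]$ and does not increase as $I$ moves to the right. Thus, for a cell of level $j$,

$$0\le\kappa(s,I)\le\ln w(I-k_j\delta_j)-\ln w(I).$$

The sum of the right side over all level-$j$ cells telescopes to at most $k_j\Lambda$. Since $k_j\Lambda/\eta_j=m/k_j$, we conclude that

$$\text{at most $m/k_j$ cells of level $j$ have }\kappa(s,I)\ge\eta_j. \tag{16}$$

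**Step 2: accuracy.** Suppose that $B$ solves (15) and that every leaf of level $j$ has $\kappa\le2\eta_j$, for all $j$. We measure errors along the $\lambda$ axis. Define $\phi_s(\lambda)$ by

$$A(s,\phi_s(\lambda))=B(s,\lambda).$$

Since $B\ge A$, we have $\phi_s(\lambda)\le\lambda$. Put $E_0=0$ and $E_{j+1}=(1+1/k_j)E_j+2\eta_j\delta_j$. We prove the following two statements, for all $s$, by induction on $j$.

- $(\mathrm a_j)$ For $\lambda\in\Gamma_j$, $\ \phi_s(\lambda)\ge\lambda-E_j$.
- $(\mathrm b_j)$ For $\lambda$ in a level-$j$ leaf of $s$, $\ \phi_s(\lambda)\ge\lambda-E_{j+1}$.

Assume $(\mathrm b_i)$ for all $i<j$. Fix $\lambda\in\Gamma_j$, and let $D(s)=B(s,\lambda)-A(s,\lambda-E_j)$. If $\lambda$ is not a knot of $s$, it lies in a leaf of level $i<j$, so $D(s)\le0$ by $(\mathrm b_i)$. If it is a knot, then (1) and (15) give $D(s)\le\gamma\max_yD(y)^+$. Hence $\max_sD(s)\le0$, which is $(\mathrm a_j)$.

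Now let $\lambda$ lie in a leaf $[a,a+\delta_j]$ of $s$, and put $a'=a-k_j\delta_j$. As $B(s,\cdot)$ is linear on the leaf,

$$(1+t)B(s,a)=B(s,\lambda)+tB(s,a'),\qquad t=\frac{(\lambda-a)\,w}{k_j\delta_j\,\bar w}\in[0,1/k_j].$$

The inverse of the convex decreasing function $A(s,\cdot)$ is convex. Therefore $(1+t)\phi_s(a)\le\phi_s(\lambda)+t\phi_s(a')$. Using $(\mathrm a_j)$ and $\phi_s(a')\le a'$, we get

$$\begin{aligned}\phi_s(\lambda)&\ge(1+t)(a-E_j)-ta'\\&=a+(\lambda-a)e^{-\kappa}-(1+t)E_j\\&\ge\lambda-\delta_j\kappa-(1+1/k_j)E_j\ \ge\ \lambda-E_{j+1}.\end{aligned}$$

This proves $(\mathrm b_j)$ and completes the induction.

We have $\prod_i(1+1/k_i)=\sinh(\pi)/\pi<4$ and $\sum_{i\ge0}(i+1)^42^{-i}=300$. Hence, for every $j$,

$$E_j\le4\sum_i2\eta_i\delta_i=2400\Lambda/m^2.$$

By $(\mathrm a_0)$, the functions $B$ and $A$ agree at $0$ and $1$. So $B(s,\cdot)$ has a unique zero $g\in[0,1]$, and $\phi_s(g)=G(s)$. The point $g$ lies in some leaf, which gives $0\le g-G(s)\le2500\Lambda/m^2$.

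**Step 3: convergence.** The entries stay in $[-1,H]$, and only finitely many points can ever be knots. For each state $s$ and each such point $\lambda$, center the target in (6) at every visit to $s$, whether or not $\lambda$ is currently a knot. We work on the event where Lemma 1 holds for all these noise sequences and their negatives.

Suppose inductively that the cells of levels below $j$ eventually stop changing status. The knots in $\Gamma_j$ are then fixed, and their updates involve no other entries. Let $B^j$ solve (15) for these knots, and let $D$ be the limit superior of the largest error at them. The contraction in Step 1 and Lemma 1 give $D\le\gamma D$. So $B_n\to B^j$ on $\Gamma_j$, and the statistics $\kappa$ of level $j$ converge to limits that satisfy (16).

A cell with limit below $\eta_j$ is eventually unsplit for good. By (16), the quota $m/k_j$ then never blocks a split. A cell with limit above $\eta_j$ is eventually never merged, and a cell with limit below $2\eta_j$ is eventually never newly split. Every cell is of at least one of these last two kinds, so level $j$ also settles. Its split cells have limit at least $\eta_j$, and its leaves have limit at most $2\eta_j$.

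The induction ends at the first level $J$ with $k_J>m$. Nothing is split at this level, and (16) shows that all its limits are below $\eta_J$. Thus $B_n\to B^J$ uniformly, and $B^J$ satisfies the hypotheses of Step 2. Its slopes are at most $-1$, so the reported indices converge to its zeros.

**Step 4: rest points.** Let $\Theta$ consist of the tables, with their grids, that respect the quotas and are left unchanged by the merging and splitting rules. Let $h$ list the increments in (6) without the factor $\alpha$, padded with zeros to length $3Nm$. The limit found in Step 3 is a rest point, so every arm has one.

Conversely, any rest point solves (15), and its split cells of level $j$ have $\kappa\ge\eta_j$. If a leaf of level $j$ had $\kappa>2\eta_j$, then (16) would leave room in the quota and the leaf would be split. Step 2 therefore applies to every rest point. ∎
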